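# The Risk-Coverage Staircase of Noise-free Selective Classification with Finite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal *risk-coverage (RC) trade-off* in noise-free selective classification, in the worst case over hypothesis classes of size $N$. Learners may be randomized and improper. For a fixed tolerance $\delta$, a risk requirement $a/m$ with $a$ fixed, and large $N$ and sample size $m$, the trade-off is a staircase. The optimal rejection rate is $\Theta(\min\{1,N^{1/(k+1)}/m\})$ whenever $a_k<a<a_{k+1}$, where $a_0=0$ and $a_k$ solves $\Pr(\mathrm{Poisson}(a_k)<k)=\delta$. We also treat the regime in which the product of the risk and the required sample size grows. There we determine the optimal sample size within a factor $1+o(1)$, by an explicit entropy formula, for risk at most $1/4$ and rejection rate at most $1/2$. Both lower bounds come from one construction.

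**Keywords:** selective classification, reject option, risk-coverage trade-off, minimax lower bounds, sharp thresholds

## 1. Introduction

A selective classifier may reject part of the domain in order to be more accurate on the rest. El-Yaniv and Wiener (2010) posed the problem of characterizing the best possible trade-off between its risk and its coverage in the noise-free setting. For a class of $N$ hypotheses and $m$ examples, they showed that zero risk costs a rejection rate of order $N/m$ in the worst case. With no rejection, a risk of order $(\ln N)/m$ is achievable. Between these extremes they gave two envelopes, which are far apart. At risk $a/m$, for constant $a$, their positive result still rejects about $N/m$, while their negative result says nothing once the rejection rate exceeds $(\log_2 N)/(8m)$.

Jiang (2026) recently determined, for every class, the minimax value of a weighted sum of error and rejection up to absolute constant factors. This leaves open how much must be rejected at a *prescribed* risk. As we show, changing the risk by an arbitrarily small constant factor can change the optimal rejection rate by a power of $N$. To find even the order of the rejection rate, one has to lose no constant in the risk.

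We carry out such an analysis for the worst class of size $N$, allowing the learner to output any classifier. At risks of order $1/m$, the exponent of $N$ in the optimal rejection rate is a step function of the risk, and we locate all of its jumps. At larger risks we obtain the optimal sample size with its leading constant, provided the risk is at most $1/4$ and the coverage at least $1/2$.

## 2. Selective Classification: Preliminary Definitions

Let $\mathcal F$ be a class of at most $N$ functions from $\mathcal X$ to $\{\pm1\}$, where $N\ge2$. The learner receives $m$ points drawn i.i.d. from an unknown distribution $P$ and labeled by an unknown $f^*\in\mathcal F$. It outputs a pair $(f,g)$, with $f:\mathcal X\to\{\pm1\}$ and $g:\mathcal X\to[0,1]$. At a point $x$, this pair predicts $f(x)$ with probability $g(x)$ and rejects otherwise. The learner may be randomized, and $f$ need not belong to $\mathcal F$.

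A learner can always replace $x$ by the vector $(h(x))_{h\in\mathcal F}$, and our lower bounds use a finite domain. We therefore take $\mathcal X$ to be finite.

**Definition 1 (coverage, error mass, risk)** *Let*
$$\Phi(f,g)\triangleq\mathbf E[g(X)],\qquad \mathrm{Err}(f,g)\triangleq\mathbf E[g(X)\,\mathbb I(f(X)\ne f^*(X))],\qquad R(f,g)\triangleq\frac{\mathrm{Err}(f,g)}{\Phi(f,g)},$$
*with $R=0$ when $\Phi=0$. The rejection rate is $1-\Phi$.*

**Definition 2 (optimal trade-off)** *A pair $(f,g)$ meets the specification $(\varepsilon,\rho)$ if $R(f,g)\le\varepsilon$ and $\Phi(f,g)\ge1-\rho$. Given $N$, $m$ and $\delta\in(0,1)$, the specification is achievable if every class of size at most $N$ has a learner that meets it with probability at least $1-\delta$, for all $P$ and $f^*$. We write $\rho^*(N,m,\varepsilon,\delta)$ for the infimum of the achievable $\rho$, and $m^*(N,\varepsilon,\rho,\delta)$ for the least $m$ at which $(\varepsilon,\rho)$ is achievable.*

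Achievability is preserved when $m$, $\varepsilon$ or $\rho$ increases. Rejecting everything shows that $\rho^*\le1$.

Let $Bin(m,k,p)$ be the probability of at most $k$ successes in $m$ independent trials with success probability $p$. In particular, $Bin(m,-1,p)=0$.

**Definition 3 (critical risk levels)** *Set $a_0\triangleq0$. For $k\ge1$, let $a_k=a_k(\delta)$ be the unique positive solution of*
$$\Pr(\mathrm{Poisson}(a_k)\le k-1)=\delta.$$

The sequence $a_k$ is strictly increasing, $a_1=\ln(1/\delta)$, and $a_k/k\to1$.

Let $H(p)\triangleq-p\ln p-(1-p)\ln(1-p)$. On $(0,1/2]$ the function $H$ increases, $H(p)/p$ decreases, and
$$\max\{1,\ln(1/p)\}\le H(p)/p\le1+\ln(1/p).\tag{1}$$

**Definition 4 (entropy of a specification)** *For $0<\varepsilon\le1/4$ and $0\le\rho\le1/2$, let $\bar\varepsilon\triangleq\varepsilon(1-\rho)$ and*
$$C(\varepsilon,\rho)\triangleq\min_{\varepsilon\le p\le1/2}\left(\rho+\frac{\bar\varepsilon}{p}\right)H(p).$$

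Finally, the *version space* of a sample is the set of hypotheses consistent with it. The *consistent selective strategy* (CSS) of El-Yaniv and Wiener predicts where the version space is unanimous and rejects elsewhere.

## 3. Contributions

Our main result is Theorem 12. For fixed $\delta$ and $a_k<a<a_{k+1}$, and all sufficiently large $N$ and $m$,
$$\rho^*(N,m,a/m,\delta)=\Theta\left(\min\left\{1,\frac{N^{1/(k+1)}}{m}\right\}\right),\tag{2}$$
with constants depending only on $a$ and $\delta$. Table 1 shows the first steps.

| Risk requirement $a/m$ | Order of the optimal rejection rate |
|---|---|
| $0<a<3.00$ | $N/m$ |
| $3.00<a<4.74$ | $N^{1/2}/m$ |
| $4.74<a<6.30$ | $N^{1/3}/m$ |
| $6.30<a<7.75$ | $N^{1/4}/m$ |

Table 1: The staircase at $\delta=0.05$. Endpoints are rounded, and rates are capped at one.

The first step shows how far the $O(N/m)$ guarantee of CSS can be improved. It keeps its optimal order even when a risk of $0.99\ln(1/\delta)/m$ is permitted. When a risk of $1.01\ln(1/\delta)/m$ is permitted, a rejection rate of $O(\sqrt N/m)$ suffices.

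The exponents $1/(k+1)$ are familiar from online learning with a budget of $k$ mistakes (Sayedi et al., 2010). In our model the risk is a continuous parameter, the data are i.i.d., and the learner may randomize. Equation (2) says that these features yield no intermediate exponents on any interval of risks, and it identifies the exact risk at which each exponent becomes available. For the positive part we convert the online rule into a batch strategy whose error mass has a binomial tail (Theorem 8). For the negative part we show that essentially the same tail applies to every learner that rejects too little (Theorem 11).

Our second result, Theorem 14, covers risks much larger than $1/m$. For fixed $\delta$,
$$m^*(N,\varepsilon,\rho,\delta)=(1+o(1))\frac{\ln N}{C(\varepsilon,\rho)}\qquad\text{as}\quad\frac{\varepsilon\ln N}{C(\varepsilon,\rho)}\to\infty,\tag{3}$$
uniformly over $0<\varepsilon\le1/4$ and $0\le\rho\le1/2$. This includes every fixed specification in that range as $N\to\infty$.

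Lemma 18 describes the shape of this trade-off. For $\rho\le2\bar\varepsilon$ we have $C=(2\bar\varepsilon+\rho)\ln2$, so a rejection is worth exactly half an error. When $\rho\to0$ and $\rho/\varepsilon\to\infty$, we have $C\sim\varepsilon\ln(\rho/\varepsilon)$. In that range (3) reads $\varepsilon m^*\sim\ln N/\ln(\rho/\varepsilon)$, which is the form that the staircase takes for large $k$.

## 4. Lower Envelope: Spending a Few Mistakes

We begin with the positive result. The voting rule below is a version of the online algorithm of Sayedi et al. (2010). We train it on two separate samples, one that exposes its rejections and one that exposes its mistakes. The separation keeps the many rejection updates out of the bound on the error mass.

Fix an integer $k\ge0$ and put
$$s\triangleq\lceil N^{1/(k+1)}\rceil,\qquad r\triangleq(k+1)(s-1).$$
A *state* is a pair $(V,j)$, where $V\subseteq\mathcal F$ and $0\le j\le k$. Its classifier $f$ is the majority vote of $V$, with ties resolved as $+1$. Its selection function is
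$$g(x)\triangleq\mathbb I\left(|\{h\in V:h(x)\ne f(x)\}|<s^{k-j}\right).$$
A *rejection update* takes a rejected example and deletes from $V$ the hypotheses that mislabel it. A *mistake update* does the same with an accepted, misclassified example, and also increases $j$ by one.

**Definition 5 ($k$-mistake selective strategy)** *Split the sample into $S^{\mathrm{rej}}$, of size $n$, and $S^{\mathrm{err}}$, of size $m-n$. Start from $(\mathcal F,0)$ and repeat the first applicable step:*

1. *If some example in $S^{\mathrm{rej}}$ is rejected, make a rejection update with the first such example.*
2. *If some example in $S^{\mathrm{err}}$ is accepted and misclassified, make a mistake update with the first such example.*
3. *Output the current $(f,g)$ and stop.*

For $k=0$ and $n=m$ this strategy is CSS.

**Lemma 6 (number of updates)** *Any sequence of updates from $(\mathcal F,0)$, with examples labeled by $f^*$, contains at most $k$ mistake updates and at most $r$ rejection updates.*

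**Proof** The target always remains in $V$. When $j=k$, only points of unanimity are accepted, so no further mistake is possible.

The inequality $|V|\le s^{k+1-j}$ holds initially. It is preserved because a mistake update at level $j$ leaves fewer than $s^{k-j}$ hypotheses. At a rejected point, each label has at least $s^{k-j}$ votes. A rejection update thus deletes at least $s^{k-j}$ hypotheses and leaves at least one. Each of the $k+1$ levels therefore has at most $s-1$ rejection updates. ■

The next lemma bounds the effect of searching one sample repeatedly. A *query* to $X_1,\dots,X_n$ is a set $E\subseteq\mathcal X$. Its answer is the first $X_t$ lying in $E$, or "empty" if there is none.

**Lemma 7 (adaptive search)** *Let $X_1,\dots,X_n$ be i.i.d. from $P$, and let $\alpha\in[0,1]$. A procedure makes a bounded number of queries, each determined by the earlier answers. Consider the event that fewer than $k$ queries return a point, and that the last query $E$ is answered "empty" although $P(E)>\alpha$. This event has probability at most $Bin(n,k-1,\alpha)$.*

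**Proof** We answer each query $E$ by scanning $t=1,\dots,n$, revealing points only when necessary. For an unrevealed index $t$ we keep a set $A_t$, initially empty, that is known not to contain $X_t$. When the scan reaches such an index, we *probe* it. If $X_t\in E$, we reveal and return $X_t$. Otherwise we replace $A_t$ by $A_t\cup E$. Revealed indices need no probe. Given the history of probes, an unrevealed $X_t$ has law $P(\cdot\mid\mathcal X\setminus A_t)$.

Define
$$\pi_t\triangleq\begin{cases}1,&\text{if $t$ is revealed};\\[2pt] \dfrac{(\alpha-P(A_t))_+}{1-P(A_t)},&\text{otherwise.}\end{cases}$$
Let $\Psi$ be the probability that independent Bernoulli variables with means $\pi_1,\dots,\pi_n$ sum to at most $k-1$. Initially $\Psi=Bin(n,k-1,\alpha)$.

A probe of $t$ changes only $\pi_t$. Writing $u=P(A_t)$ and $v=P(A_t\cup E)$, the conditional mean of the new value is
$$\frac{(v-u)+(\alpha-v)_+}{1-u}\ge\frac{(\alpha-u)_+}{1-u}.$$
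Since $\Psi$ is affine and nonincreasing in each $\pi_t$, it is a nonnegative supermartingale along the bounded sequence of probes.

On the event in the statement, at most $k-1$ indices are revealed. Every other index ends with $A_t\supseteq E$, and hence with $\pi_t=0$. The final value of $\Psi$ is then $1$, and the bound follows. ■

**Theorem 8 (guaranteed error mass and coverage)** *For every $P$, every $f^*\in\mathcal F$ and all $\alpha,\rho\in(0,1]$, the $k$-mistake selective strategy satisfies*
$$\Pr(\mathrm{Err}(f,g)>\alpha)\le Bin(m-n,k-1,\alpha),\tag{4}$$
$$\Pr(\Phi(f,g)<1-\rho)\le Bin(n,r-1,\rho)\le\frac{(k+1)N^{1/(k+1)}}{(n+1)\rho}.\tag{5}$$

**Proof** Condition on $S^{\mathrm{rej}}$. The strategy accesses $S^{\mathrm{err}}$ through the queries $\{x:g(x)=1,\ f(x)\ne f^*(x)\}$. As $f^*$ is fixed, each query is determined by the earlier answers. The last one is answered "empty," and its probability is the error mass of the output. If that mass is positive, another mistake update is possible, so by Lemma 6 fewer than $k$ have been made. Lemma 7 gives (4).

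Now condition on $S^{\mathrm{err}}$ instead. The same argument, with the queries $\{x:g(x)=0\}$ and with $r$ in place of $k$, gives the first inequality in (5).

If $r\le n$, then $Bin(n,r-1,\rho)$ is the probability that the $r$th smallest of $n$ uniform variables on $[0,1]$ exceeds $\rho$. By Markov's inequality this is at most $r/((n+1)\rho)$. The same bound is trivial for $r>n$. Finally, $r\le(k+1)N^{1/(k+1)}$. ■

## 5. Upper Envelope: A Limitation on All Learners

Both of our negative results use the following problem.

**Definition 9 (biased dictator problem)** *Let $\mathcal X=\{\pm1\}^N$ and $\mathcal F=\{h_1,\dots,h_N\}$, where $h_i(x)=x_i$. For $0<p\le1/2$, let $Q$ be the product distribution under which each coordinate is $+1$ with probability $p$. For $0<w\le1$, a draw from $P_{w,p}$ is active with probability $w$, and is then drawn from $Q$. Otherwise it equals $(-1,\dots,-1)$.*

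A classifier with no information about the target errs on at least a fraction $p$ of the active points it accepts. The next lemma shows that a fixed classifier can do noticeably better for only a few targets.

**Lemma 10 (few targets per classifier)** *Let $\varepsilon\ge0$ and $0\le\rho<1$, and suppose that*
$$\Delta\triangleq p(w-\rho)-\varepsilon(1-\rho)>0.$$
*Under $P_{w,p}$, any fixed $(f,g)$ meets $(\varepsilon,\rho)$ for at most $B\triangleq w^2p/\Delta^2$ targets.*

**Proof** The coverage does not depend on the target, so we may assume $\Phi\ge1-\rho$. The conditions $\Delta>0$ and $w\le1$ imply $p>\varepsilon$.

Put $\xi_i(x)=\mathbb I(x_i=1)-p$ and $b_i=\mathbf E_Q[gf\xi_i]$. Since $p\le1/2$,
$$\mathbb I(f(x)\ne x_i)=\mathbb I(f(x)=1)-pf(x)-f(x)\xi_i(x)\ge p-f(x)\xi_i(x).$$
Also $w\mathbf E_Q[g]\ge\Phi-(1-w)$. The error mass for the target $h_i$ is therefore at least $p(\Phi-1+w)-wb_i$. If it is at most $\varepsilon\Phi$, then
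$$wb_i\ge(p-\varepsilon)\Phi-p(1-w)\ge(p-\varepsilon)(1-\rho)-p(1-w)=\Delta.$$
The functions $\xi_i$ are orthogonal in $L^2(Q)$ and have squared norm $p(1-p)$. As $|gf|\le1$, Bessel's inequality gives $\sum_i b_i^2\le p$. Hence $b_i\ge\Delta/w$ for at most $B$ indices. ■

**Theorem 11 (non-achievable trade-off, implicit bound)** *Under the conditions of Lemma 10, draw the target uniformly from $\mathcal F$. Let $\theta$ be the probability that a given learner meets $(\varepsilon,\rho)$ using $m$ examples from $P_{w,p}$. For every integer $k\ge0$,*
$$\theta\le1-Bin(m,k,wp)+\frac BN(1+mw)^k.\tag{6}$$
*For every $\gamma>mwH(p)$,*
$$\theta\le\frac{mwH(p)\ln(1/p)}{(\gamma-mwH(p))^2}+\frac BNe^\gamma.\tag{7}$$

**Proof** Let $I$ be the set of active sample indices and let $Y_I$ be their labels. Given $I$, these labels are independent, and each is $+1$ with probability $p$. All other labels are $-1$. For each $I$, choose a set $\mathcal Y_I\subseteq\{\pm1\}^I$.

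Condition on $I$, on the unlabeled sample, and on the learner's random choices. The target is still uniform, and the output is a function of $Y_I$. The patterns in $\mathcal Y_I$ produce at most $|\mathcal Y_I|$ outputs. By Lemma 10, these outputs together meet the specification for at most $B|\mathcal Y_I|$ targets. Thus
$$\theta\le\Pr(Y_I\notin\mathcal Y_I)+\frac BN\,\mathbf E|\mathcal Y_I|.$$

For (6), let $\mathcal Y_I$ consist of the patterns with at most $k$ positive labels. The number of positive labels is binomial with parameters $m$ and $wp$, and
$$\mathbf E|\mathcal Y_I|=\sum_{j=0}^k\binom mjw^j\le(1+mw)^k.$$

For (7), let $\mathcal Y_I$ consist of the patterns whose probability given $I$ is at least $e^{-\gamma}$. There are at most $e^\gamma$ of them. Let $Z_t$ equal $0$ for an inactive example, $\ln(1/p)$ for an active positive one, and $\ln(1/(1-p))$ for an active negative one. Then $Y_I\notin\mathcal Y_I$ exactly when $\sum_tZ_t>\gamma$. The $Z_t$ are i.i.d., lie in $[0,\ln(1/p)]$, and have mean $wH(p)$. Each has variance at most $wH(p)\ln(1/p)$, and Chebyshev's inequality completes the proof. ■

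## 6. The Risk-Coverage Staircase

The binomial tails in (4) and (6) match, and together they determine the critical risk levels.

**Theorem 12 (staircase)** *Fix $\delta\in(0,1)$, an integer $k\ge0$, and $a\in(a_k,a_{k+1})$. There are positive constants $c,c',n_0$, depending only on $a$ and $\delta$, such that for all $N,m\ge n_0$,*
$$c\min\left\{1,\frac{N^{1/(k+1)}}m\right\}\le\rho^*(N,m,a/m,\delta)\le c'\min\left\{1,\frac{N^{1/(k+1)}}m\right\}.$$
*The left inequality already holds for the dictator class.*

**Proof** We start with the right inequality. Choose $\beta\in(0,1)$ with $(1-\beta)^2a>a_k$, and define $\kappa>0$ by
$$\Pr\left(\mathrm{Poisson}((1-\beta)^2a)\le k-1\right)=\delta-2\kappa.$$
Apply Theorem 8 with
$$n=\lfloor\beta m\rfloor,\qquad\alpha=\frac{(1-\beta)a}m,\qquad\rho=\frac{(k+1)N^{1/(k+1)}}{\kappa\beta m}.$$
Suppose that $\rho\le\beta$. By the Poisson limit theorem, the bound in (4) is at most $\delta-\kappa$ for large $m$. The bound in (5) is at most $\kappa$. With probability at least $1-\delta$ we therefore have $\Phi\ge1-\rho$ and $R\le\alpha/(1-\beta)=a/m$. If instead $\rho>\beta$, we use $\rho^*\le1$. In both cases $\rho^*\le\min\{1,\rho/\beta\}$.

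For the left inequality, fix $\mu\in(a,a_{k+1})$ and define $\kappa'>0$ by
$$\Pr(\mathrm{Poisson}(\mu)\le k)=\delta+2\kappa'.$$
Choose $b\in(0,1]$ with $2^{k+2}\mu b^{k+1}\le\kappa'(\mu-a)^2$, and set
$$u=\min\{m,bN^{1/(k+1)}\},\qquad w=\frac um,\qquad p=\frac\mu u,\qquad\rho=\frac{\mu-a}{2\mu}\,w.$$
For large $n_0$ we have $u\ge\max\{1,2\mu\}$, so these parameters are admissible. With $\varepsilon=a/m$,
$$\Delta\ge p(w-\rho)-\varepsilon=\frac{\mu-a}{2m},\qquad B\le\frac{4\mu u}{(\mu-a)^2}.$$
Consequently,
$$\frac BN(1+mw)^k\le\frac{2^{k+2}\mu\,u^{k+1}}{(\mu-a)^2N}\le\kappa'.$$
For large $m$ we also have $Bin(m,k,wp)=Bin(m,k,\mu/m)>\delta+\kappa'$. By (6), every learner meets $(a/m,\rho)$ with probability less than $1-\delta$ on average over the targets, and hence for some target. It follows that $\rho^*\ge\rho$, which is the claim with $c=b(\mu-a)/(2\mu)$. ■

Stated in terms of sample size, the staircase gives an exact leading constant.

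**Corollary 13 (sample size on the staircase)** *Fix $\delta\in(0,1)$ and an integer $k\ge0$. Suppose that $\rho\to0$, that $\rho/\varepsilon\to\infty$, and that $\ln N/\ln(\rho/\varepsilon)$ converges to a point of $(k,k+1)$. Then $\varepsilon\,m^*(N,\varepsilon,\rho,\delta)\to a_k$.*

**Proof** The assumptions give $\varepsilon\to0$, $N\to\infty$ and $\varepsilon N^{1/(k+1)}=o(\rho)$. For any $a\in(a_k,a_{k+1})$, Theorem 12 shows that $\lceil a/\varepsilon\rceil$ examples eventually suffice. If $k\ge1$, we also have $\rho=o(\min\{1,\varepsilon N^{1/k}\})$. For any $a\in(a_{k-1},a_k)$, the theorem then shows that $\lfloor a/\varepsilon\rfloor$ examples eventually do not suffice. Let $a\to a_k$ in both statements. ■

## 7. The Trade-off at Larger Risks

We now let the product of the risk and the sample size grow.

**Theorem 14 (sharp sample size)** *For all $\delta,\eta\in(0,1)$ there is a number $A=A(\delta,\eta)$ with the following property. Let $0<\varepsilon\le1/4$, $0\le\rho\le1/2$ and $M\triangleq(\ln N)/C(\varepsilon,\rho)$. If $\varepsilon M\ge A$, then*
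$$(1-\eta)M\le m^*(N,\varepsilon,\rho,\delta)\le(1+\eta)M.$$

The proof occupies the rest of this section. We write $C=C(\varepsilon,\rho)$ and note that $\bar\varepsilon M\ge A/2$. The phrase "for large $A$" refers to a threshold depending only on $\delta$ and $\eta$.

### 7.1 Upper Envelope: Fewer Examples Do Not Suffice

Let $m\le(1-\eta)M$. Put $\zeta=\eta/5$ and $T=C/\bar\varepsilon$. By (1) and the definition of $M$,
$$1\le T\le\frac{2\ln N}A.\tag{8}$$

Let $p_0$ attain the minimum in Definition 4, and let $w_0=\rho+\bar\varepsilon/p_0$. Then $w_0H(p_0)=C$, and $w_0\le1$ because $p_0\ge\varepsilon$. We perturb this pair so that $\Delta$ becomes positive:

- If $p_0\le2/5$, take $p=(1+\zeta)p_0$ and $w=w_0$.
- If $p_0>2/5$, then $w_0\le\rho+\frac58(1-\rho)\le\frac{13}{16}$. Take $p=p_0$ and $w=(1+\zeta)w_0$.

In both cases $p\le1/2$, $w\le1$, and
$$\Delta\ge\zeta\bar\varepsilon,\qquad wH(p)\le(1+\zeta)C,\qquad\ln\frac1p\le\frac{H(p_0)}{p_0}\le T.$$
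Since $wp\le wH(p)\le2C$, we obtain
$$B=\frac{(wp)^2}{p\Delta^2}\le\frac{4T^2e^T}{\zeta^2}\le\frac{4e^{3T}}{\zeta^2}.$$

We have $mwH(p)\le(1-4\zeta)\ln N$. Apply (7) with $\gamma=(1-2\zeta)\ln N$. For $A\ge6/\zeta$, inequality (8) gives $e^{3T}\le N^\zeta$ and $\ln N\ge A/2$. Therefore
$$\theta\le\frac{T}{4\zeta^2\ln N}+\frac{4N^{-\zeta}}{\zeta^2}\le\frac1{2\zeta^2A}+\frac{4e^{-\zeta A/2}}{\zeta^2}.$$
The success probability thus tends to zero as $A\to\infty$, for every learner. This proves the left inequality of Theorem 14.

### 7.2 Lower Envelope: A Matching Strategy

We first learn with a fixed price for rejection. We then combine several prices to satisfy both constraints.

A *mixed rule* $q$ assigns to each $x$ probabilities $q_{+1}(x)$, $q_{-1}(x)$ and $q_\bot(x)$ of predicting $+1$, predicting $-1$ and rejecting. Write
$$\mathrm{Err}(q)\triangleq\mathbf E[q_{-f^*(X)}(X)],\qquad\mathrm{Rej}(q)\triangleq\mathbf E[q_\bot(X)].$$
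Both quantities are linear in $q$.

**Lemma 15 (one rejection price)** *Let $0<\lambda\le1/2$ and $\nu,\delta'\in(0,1)$. From $n$ examples one can learn a mixed rule $q$ such that, with probability at least $1-\delta'$,*
$$\mathrm{Err}(q)+\lambda\,\mathrm{Rej}(q)\le\frac{1+\nu}n\left(\frac{\lambda\ln N}{H(\lambda)}+\frac{\ln(1/\delta')}\nu\right).$$

**Proof** Define $\varphi(0)=0$ and
$$\varphi(v)=\left(1-\frac{\ln(1/v)}{H(\lambda)}\right)_+,\qquad0<v\le1.$$
Let $V_t$ be the version space of the first $t-1$ examples. At $x$, the rule $q^t$ predicts $y$ with probability $\varphi(v_y)$, where $v_y$ is the fraction of $V_t$ that assigns $y$ to $x$. Otherwise it rejects. Since $H(\lambda)\le\ln2$, the function $\varphi$ vanishes on $[0,1/2]$. At most one label therefore has positive probability, and the rule is well defined.

Let $v>0$ be the fraction voting for the true label. We claim that the cost $q^t_{-f^*(x)}(x)+\lambda q^t_\bot(x)$ is at most $\lambda\ln(1/v)/H(\lambda)$. If $\varphi(1-v)=0$, the cost is $\lambda(1-\varphi(v))$ and the claim is immediate. Otherwise $\varphi(v)=0$, and the cost is
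$$1-\frac{(1-\lambda)\ln(1/(1-v))}{H(\lambda)}.$$
The claim is then Gibbs' inequality, $H(\lambda)\le\lambda\ln\frac1v+(1-\lambda)\ln\frac1{1-v}$.

Let $Z_t\in[0,1]$ be the cost of $q^t$ on the $t$th example. There $v=|V_{t+1}|/|V_t|$, so the logarithms telescope and $\sum_tZ_t\le\lambda\ln N/H(\lambda)$.

The conditional mean of $Z_t$ is $\mu_t=\mathrm{Err}(q^t)+\lambda\,\mathrm{Rej}(q^t)$. For $z\in[0,1]$ we have $e^{-\nu z}\le1-(1-e^{-\nu})z\le1-\frac{\nu}{1+\nu}z$. Hence
$$\mathbf E\exp\left(\frac\nu{1+\nu}\sum_t\mu_t-\nu\sum_tZ_t\right)\le1.$$
Markov's inequality proves the lemma for $q=\frac1n\sum_tq^t$. ■

For the remainder of the proof, set $\nu=\eta/20$ and define $\sigma\in(0,1/2)$ by $1-2\sigma=(1+\nu)^2/(1+\eta/2)$. Let
$$K=\lceil4/\sigma\rceil,\qquad\delta'=\frac\delta{3K},\qquad n=\lceil(1+\eta/2)M\rceil,\qquad n'=\lfloor\eta M/5\rfloor.$$
Note that $\bar\varepsilon n'\ge\eta A/10-1$.

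**Lemma 16 (every rejection price)** *For large $A$ and any $\lambda>0$, one can learn from $n$ examples a mixed rule $q$ such that, with probability at least $1-\delta'$,*
$$\mathrm{Err}(q)+\lambda\,\mathrm{Rej}(q)\le(1-\sigma)(\bar\varepsilon+\lambda\rho).\tag{9}$$
*If $\lambda\ge1/2$, the rule can be chosen never to reject.*

**Proof** First let $\varepsilon\le\lambda\le1/2$. By Definition 4,
$$\frac{\lambda\ln N}{H(\lambda)}=\frac{\lambda MC}{H(\lambda)}\le M(\bar\varepsilon+\lambda\rho).$$
For large $A$ we also have $\ln(1/\delta')/\nu\le\nu\bar\varepsilon M$. Lemma 15 then gives (9) with the smaller factor $1-2\sigma$.

For $\lambda\ge1/2$, take the rule for price $1/2$ and replace each rejection by a fair guess. The new rule never rejects, and its error mass is at most $(1-2\sigma)(\bar\varepsilon+\rho/2)$.

For $\lambda<\varepsilon$, the rule for price $\varepsilon$ has cost at most $(1-2\sigma)(\bar\varepsilon+\varepsilon\rho)=(1-2\sigma)\varepsilon$ at price $\lambda$ as well. Mix it, with weight $1-\rho$, with the rule that always rejects. The cost of the mixture is at most $(1-2\sigma)\bar\varepsilon+\lambda\rho$. This implies (9), because $\lambda\rho\le\varepsilon\rho\le\bar\varepsilon$. ■

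**Lemma 17 (both constraints)** *For large $A$, one can learn from $n+n'$ examples a mixed rule $q$ such that, with probability at least $1-2\delta/3$,*
$$\mathrm{Err}(q)\le(1-\sigma/2)\bar\varepsilon\qquad\text{and}\qquad\mathrm{Rej}(q)\le\rho.$$

**Proof** If $\rho\le\sigma\bar\varepsilon$, use the non-rejecting rule of Lemma 16 with $\lambda=1/2$. Its error mass is at most $(1-\sigma)(1+\sigma/2)\bar\varepsilon\le(1-\sigma/2)\bar\varepsilon$.

Suppose that $\rho>\sigma\bar\varepsilon$. For $i=1,\dots,K$, apply Lemma 16 to the same $n$ examples with the price
$$\lambda_i=\frac{i\,\bar\varepsilon}{(K+1-i)\rho}.$$
Call the resulting rule $q^{(i)}$, and put $z_i=(\mathrm{Err}(q^{(i)})/\bar\varepsilon,\ \mathrm{Rej}(q^{(i)})/\rho)$. With probability at least $1-\delta/3$, all $i$ satisfy
$$(K+1-i)z_{i1}+iz_{i2}\le(1-\sigma)(K+1).\tag{10}$$
Fix a sample for which this holds.

Given $\omega\in[0,1]$, choose $i\in\{1,\dots,K\}$ with $i-1\le\omega K\le i$. By (10),
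$$(1-\omega)z_{i1}+\omega z_{i2}\le(1-\sigma)(1+1/K)\le1-3\sigma/4.$$
By the minimax theorem, some convex combination of the $z_i$ has both coordinates at most $1-3\sigma/4$.

Estimate the $2K$ coordinates by their empirical means on $n'$ fresh examples. Each estimate averages variables in $[0,1/(\sigma\bar\varepsilon)]$ whose mean is at most $K+1$, by (10). Its variance is thus at most $(K+1)/(\sigma\bar\varepsilon n')$. For large $A$, Chebyshev's inequality and the union bound show that all estimates are accurate within $\sigma/8$, except with probability $\delta/3$.

Output the convex combination of the rules that minimizes the larger estimated coordinate. Both of its true coordinates are at most $1-3\sigma/4+2\sigma/8=1-\sigma/2$. ■

**Proof of the right inequality of Theorem 14** It remains to turn the mixed rule of Lemma 17 into a pair $(f,g)$. Fix a rule $q$ satisfying the conclusion of that lemma, and set $g=q_{+1}+q_{-1}$. Then $\Phi\ge1-\rho$.

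Take $n'$ further examples, and let $f$ equal the observed label on each of them. At every other point with $g(x)>0$, choose $f(x)=y$ with probability $q_y(x)/g(x)$, independently across points. Elsewhere $f$ is arbitrary.

Given these examples, $\mathrm{Err}(f,g)$ is a sum of independent terms. Its mean is at most $\mathrm{Err}(q)$, and its variance is at most
$$\sum_{x\text{ unobserved}}P(x)^2\,q_{-f^*(x)}(x).$$
Since $P(x)(1-P(x))^{n'}\le1/n'$, the expectation of this sum is at most $\mathrm{Err}(q)/n'\le\bar\varepsilon/n'$. Applying Chebyshev's inequality conditionally and then averaging, we get
$$\Pr(\mathrm{Err}(f,g)>\bar\varepsilon)\le\frac4{\sigma^2\bar\varepsilon n'}\le\frac\delta3$$
for large $A$.

Altogether, with probability at least $1-\delta$ we have $\Phi\ge1-\rho$ and $R\le\bar\varepsilon/(1-\rho)=\varepsilon$. The number of examples used is $n+2n'$, which is at most $(1+\eta)M$ for large $A$. ■

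## 8. Related Work

The error-reject trade-off for known distributions was analyzed by Chow (1970). Learning with no errors and few rejections was introduced by Rivest and Sloan (1988). The model used here, with separate high-probability constraints on risk and coverage, is that of El-Yaniv and Wiener (2010). Their Theorem 8 and Corollary 13 treat zero risk for finite classes, and their Theorems 36 and 37 are the envelopes discussed in the introduction. Their negative results also use binomial tails. For general classes, the zero-risk rejection rate is governed by the star number (Hanneke, 2016).

The closest statistical result is due to Jiang (2026), who charges $1$ for a rejection and $K$ for an error. That work characterizes the minimax cost of every nontrivial binary class within absolute constants, and gives a high-probability version under additional conditions. For dictators on $N$ features and $K\ge2$, it obtains an expected cost of order $\min\{m,N,K\log N/\log K\}/m$. The logarithmic gain from rejection in (3) is therefore already present there in order of magnitude. Jiang's results apply to each class individually, whereas ours concern the worst class of a given size. Because they lose constant factors in the error, they do not determine the exponent in (2), the levels $a_k$, or the function $C$.

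Sayedi et al. (2010) showed that an online learner allowed $k$ mistakes needs at most $(k+1)N^{1/(k+1)}$ abstentions. The voting rule of Section 4 and the count in Lemma 6 are essentially theirs. Zhang and Chaudhuri (2016) characterized the optimal deterministic online trade-off for each class. The online lower bounds use adversarial sequences and do not apply to randomized learners with i.i.d. data.

Conversions of mistake bounds to PAC bounds that are optimal up to constants go back to Littlestone (1989). Repeated passes over one sample have been analyzed through stable compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). For a scheme of size $k$, the bound of Bousquet et al. is $2(k\ln4+\ln(1/\delta))/(m-2k)$. Such a loss in the constant would place the strategy on the wrong step. The tail in Lemma 7 has the same form as the bound of Campi and Garatti (2008) for convex scenario programs.

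Section 7.2 builds on the connection between prediction errors and information gain (Haussler et al., 1994). At $\lambda=1/2$, with rejections replaced by fair guesses, the rule of Lemma 15 is the noise-free expert algorithm with $\frac12\log_2N$ expected mistakes (Vovk, 1990; Cesa-Bianchi et al., 1997). This is the source of the constant in (3) at $\rho=0$, and we claim no novelty for that endpoint. The averaging step is a standard online-to-batch conversion (Cesa-Bianchi et al., 2004). The use of orthogonality in Lemma 10 resembles statistical query lower bounds (Blum et al., 1994), and the proof of (7) follows the pattern of the strong converse in coding theory (Wolfowitz, 1957).

## 9. Concluding Remarks

For the worst class of size $N$, the coverage guarantee of perfect learning keeps its optimal order at every risk $a/m$ with $a<\ln(1/\delta)$. Beyond that level the exponent of $N$ falls through $1/2,1/3,\dots$ at explicit Poisson quantiles. When $a$ is large, the trade-off is described by $C(\varepsilon,\rho)$.

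Several questions remain. Theorem 12 does not give the leading constant of the rejection rate within a step, or the behavior exactly at $a=a_k$. Our negative results apply to proper learners, but the matching strategies are improper, and we do not know the price of requiring $f\in\mathcal F$. It would also be of interest to find the critical levels when the risk is constrained in expectation.

## Appendix A.

**Lemma 18 (shape of the entropy formula)** *Let $0<\varepsilon\le1/4$ and $0\le\rho\le1/2$. If $\rho\le2\bar\varepsilon$, then $C(\varepsilon,\rho)=(2\bar\varepsilon+\rho)\ln2$. If $\rho\to0$ and $\rho/\varepsilon\to\infty$, then $C(\varepsilon,\rho)=(1+o(1))\,\varepsilon\ln(\rho/\varepsilon)$.*

**Proof** For $x=1-2p$ we have
$$\ln2-H(p)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le x^2\ln2,$$
so $H(p)\ge4p(1-p)\ln2$. The expression minimized in Definition 4 is thus at least $4(\rho p+\bar\varepsilon)(1-p)\ln2$. This bound is concave in $p$. It equals $4\bar\varepsilon\ln2$ at $p=0$. At $p=1/2$ it equals $(2\bar\varepsilon+\rho)\ln2$ and is attained. The first assertion follows.

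For the second, let $L=\ln(\rho/\varepsilon)$ and use (1). If $p\ge L\varepsilon/\rho$, then $\rho H(p)\ge\varepsilon L$. Otherwise $\bar\varepsilon H(p)/p\ge\bar\varepsilon(L-\ln L)$. Hence $C\ge(1-o(1))\varepsilon L$.

Conversely, let $\tau=\max\{\rho,1/L\}$, which tends to zero. The value $p=\tau\varepsilon/\rho$ eventually lies in $[\varepsilon,1/2]$, and it gives $C\le\varepsilon(1+\tau)(1+L+\ln L)$. ■

## References

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *ACM Symposium on Theory of Computing*, 1994.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

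N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9):2050–2057, 2004.

N. Cesa-Bianchi, Y. Freund, D. Haussler, D.P. Helmbold, R.E. Schapire, and M.K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.

C.K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1):41–46, 1970.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11:1605–1641, 2010.

S. Hanneke. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17(135):1–55, 2016.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, 2021.

D. Haussler, M. Kearns, and R.E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

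Y. Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653, 2026.

N. Littlestone. From on-line to batch learning. In *Workshop on Computational Learning Theory*, 1989.

R.L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *Neural Information Processing Systems*, 2010.

V. Vovk. Aggregating strategies. In *Workshop on Computational Learning Theory*, 1990.

J. Wolfowitz. The coding of messages subject to chance errors. *Illinois Journal of Mathematics*, 1:591–606, 1957.

C. Zhang and K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. In *Conference on Learning Theory*, 2016.
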